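# Federated Learning with a Finite Shared Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard remedy for non-IID clients is to give all of them one small shared dataset. We determine what this remedy is worth in the worst case. For smooth convex losses on models that are linear in their weights, including softmax regression, we find the worst-case loss of FedAvg up to a squared logarithm. The result covers every table of client label distributions and every size $s$ of the shared set. The loss is the guarantee of centralized gradient descent multiplied by the value of an explicit convex program.

The formula shows how sharing can give a large gain while barely changing the earth mover's distance. It also shows that the gain wears out as the shared examples are memorized. On realizable data with one class per client, $R$ rounds leave a loss of order $1/(R+s)$, however long the clients train. Using the shared inputs without their labels, as an anchor for the predictions, avoids this effect. On a logistic regression problem where labeled sharing stays at chance accuracy, anchoring reaches error $\tilde O(1/R+1/s)$.

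## 1 Introduction

In federated averaging (FedAvg) [1], clients train copies of a model on their own data and a server averages the copies. Zhao *et al.* [2] found that accuracy can collapse when each client sees only one or two classes. They bounded the distance between federated and centralized weights using the earth mover's distance (EMD) between label distributions. They then recovered most of the lost accuracy by distributing a small labeled dataset to all clients.

Their bound leaves this recovery unexplained. Giving shared data a weight $\beta$ multiplies EMD by only $1-\beta$. The bound also ignores that the shared set is finite and is reused in every round. The trade-off they raised, between accuracy and the amount of centralized data, was left to experiments.

Later work gives upper and lower bounds for FedAvg in terms of gradient or Hessian dissimilarity [3, 4, 5, 6]. In particular, local steps need not help even when all clients share a minimizer [5]. The bias of the fixed point is well understood for strongly convex quadratics [7, 8]. Nair *et al.* [9] use a convergence bound with a label-imbalance term to motivate augmentation. These results do not give the worst case for a prescribed label table with a finite shared set. A fixed sample can also serve as a preconditioner [10], and variance-reduced methods that solve subproblems accurately can reuse one sample many times [11]. One might therefore expect shared data to keep its value under FedAvg.

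Section 2 shows that it need not. Section 3 gives the main result: matching bounds on the loss of FedAvg in terms of the label table, the local training time, the number of rounds, and the size and weight of the shared set. To our knowledge this is the first such characterization of the data-sharing strategy. Section 4 describes a use of the shared inputs whose benefit lasts. All proofs are in the Appendix.

## 2 FedAvg with Shared Data

### 2.1 Setup

There are $C$ classes and $K\ge2$ clients. Client $k$ has weight $\pi_k\ge\pi_{\min}>0$ and label distribution $p^{(k)}$. The weights sum to one, and $\mathbb E_k$ denotes the average over $k\sim\pi$. The population label distribution $p=\mathbb E_k\,p^{(k)}$ is positive, and we write $P_k(i)=p^{(k)}(i)/p(i)$. We call $(\pi,P)$ the *label table*.

As in [2], the law of an example $z=(x,y)$ given its label is the same on all clients. Set
$$f_i(w)=\mathbb E[\ell(w,z)\mid y=i],\qquad F_k=\sum_ip^{(k)}(i)f_i,\qquad F=\sum_ip(i)f_i .$$

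A *linear problem* has $\ell(w,z)=\psi_z(J_zw)$. The $m\times d$ matrix $J_z$ has rows of Euclidean norm at most one. The function $\psi_z:\mathbb R^m\to[0,\infty)$ is convex and satisfies
$$\|\nabla\psi_z(t)-\nabla\psi_z(t')\|_1\le L\|t-t'\|_\infty .$$
Cross-entropy satisfies this with $L=1$, so softmax regression on bounded features and linearized networks are included. Each $\ell(\cdot,z)$ is convex and $L$-smooth. Nonnegativity gives the standard bounds $\|\nabla\psi_z\|_1^2\le2L\psi_z$ and $\|\nabla f_i\|^2\le2Lf_i$.

The shared set $G$ consists of $s\ge1$ independent examples from the population, and $F_G$ is their average loss. We allow $s=\infty$, meaning $F_G=F$. Client $k$ trains on
$$\Phi_k=(1-\beta)F_k+\beta F_G,\qquad0\le\beta\le\tfrac12 .$$
Here $\beta$ is the weight of $G$ in the local objective, and $\beta=0$ means no sharing.

In round $n=1,\dots,R$, client $k$ starts at $w_{n-1}$ and takes $T$ gradient steps on $\Phi_k$ with step size $\eta\le1/L$, reaching $w_{k,n}$. The server sets $w_n=\mathbb E_kw_{k,n}$. Local gradients are exact, as in the analysis of [2]. We study the time averages
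$$\bar w_k=\frac1R\sum_{n=1}^Rw_{k,n},\qquad\bar w=\mathbb E_k\bar w_k .$$

Suppose some $w^*$ has $F(w^*)\le\varepsilon$ and $\|w_0-w^*\|\le B$. Define
$$\tau=\eta LT,\qquad\mathcal C=\varepsilon+\frac{B^2}{2\eta TR}.$$
The number $\tau$ measures local training time. The quantity $\mathcal C$ is the standard bound on the loss of centralized gradient descent after the same $TR$ steps.

### 2.2 An Accuracy Reduction That Sharing Does Not Repair

Our first result allows a much wider family of methods. A *training phase* consists of at most $T$ gradient steps of size at most one. Each step may use any convex combination of the losses of the available examples. In each round, every client runs a phase on its own class and $G$. The server then averages the models and may run a phase on $G$. It may also run a warm-up phase on $G$ before the first round.

This family includes minibatch SGD, any schedule for the weight of $G$, and giving each client only part of $G$.

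**Proposition 2.1.** *For all positive integers $R,s,T$, there is a separable binary logistic regression problem, with two equally weighted one-class clients and a given initial model, such that:*

1. *For every shared set of $s$ examples, every method in this family has accuracy at most $51\%$ after $R$ rounds.*
2. *Centralized gradient descent with $TR$ steps has error $O\big((1+s/R)\log^4(2T)/T\big)$.*

The proof is in Appendix A.2. Each example has a feature of its own, which lets the model memorize $G$. Once $G$ is memorized, a client can fit all of its data by moving the intercept, and averaging undoes that move.

## 3 Loss due to Non-IID Data

### 3.1 Mathematical Characterization

A *plan* is a pair of nonnegative $K\times C$ arrays $(g,h)$ with
$$\mathbb E_k[g_k(i)+h_k(i)]=1\quad\text{for every class }i.$$
It divides the responsibility for each class among the clients. Client $k$ covers a share $\pi_kg_k(i)$ of class $i$ with private data and a share $\pi_kh_k(i)$ with shared data. A plan does not affect training.

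The *load* of a plan is
$$M(g,h)=\max\left\{\max_{k,i}\frac{g_k(i)}{P_k(i)},\ \ \max_{k,i}\frac{h_k(i)}\beta,\ \ \frac\tau s\max_i\Big(\mathbb E_k[h_k(i)^2]+R\,(\mathbb E_kh_k(i))^2\Big)\right\},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. For any array $q$, define the seminorm $\rho$ by
$$\rho(q)^2=\max\Big\{\mathbb E_k\Big(\sum_ip(i)q_k(i)u_i\Big)^2:\ \sum_ip(i)u_i=0,\ \sum_ip(i)u_i^2\le1\Big\}.$$
For $q=P$ this is the classical maximal correlation [12] between client and label. The *price* of the federation is
$$\boxed{\ \Lambda=\min_{(g,h)}\ \big[M(g,h)+\tau\rho(g+h)^2\big].\ }\tag{1}$$
This is a finite convex program that does not involve the losses. Every plan has $M\ge1/(1+\beta)\ge2/3$.

**Theorem 3.1.** *There are universal constants $c_1,c_2>0$ with the following property. Fix any label table, $\beta\in[0,\frac12]$, $s\in\{1,2,\dots,\infty\}$, $\tau\ge1$, $R\ge17/\pi_{\min}$, $L>0$ and $\varepsilon,B\ge0$.*

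*(a) Let $(g,h)$ attain (1), put $\gamma_k=\sum_ip(i)(g_k(i)+h_k(i))$, and let $\hat w=\mathbb E_k[\gamma_k\bar w_k]$. For every linear problem with these parameters, with probability at least $3/4$ over $G$,*
$$F(\hat w)\le c_1\log^2(2ms)\,\Lambda\,\mathcal C .$$
*If $\beta=0$ or $s=\infty$, then $F(\hat w)\le6\Lambda\mathcal C$, and this holds for all nonnegative convex $L$-smooth losses.*

*(b) There is a linear problem with these parameters and $m=2$ such that, with probability at least $3/4$, every convex combination $w$ of $\bar w_1,\dots,\bar w_K$ has*
$$F(w)\ge c_2\,\Lambda\,\mathcal C .$$

The proof is in Appendices A.3 and A.4. The upper bound charges the loss on each class to the clients named by the plan. The lower bound turns a dual solution of (1) into a problem with a smoothed hinge loss. Its dual variables specify where each client drifts and how much of each shared example is memorized.

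**Remark 3.2.** Each term of (1) is a separate cost. The first two entries of the load penalize reliance on data that has little weight in a local objective. The term $\tau\rho^2$ measures the damage done by averaging drifted models. The last entry of the load measures overfitting to $G$. Its part without $R$ comes from what clients fit within one round. Its part with $R$ comes from what the global model retains across rounds.

**Remark 3.3.** The model $\hat w$ is a convex combination of the $\bar w_k$, and its weights are used only after training. For the balanced tables below, the ordinary average $\bar w$ attains the same bound up to a factor of two.

**Remark 3.4.** The lower bound also holds with $B=0$. FedAvg can therefore start from a pre-trained model with loss $\varepsilon$ and degrade it to loss $\Omega(\Lambda\varepsilon)$. Zhao *et al.* observed such degradation on CIFAR-10.

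### 3.2 Evaluating the Price

#### 3.2.1 Price vs. Classes per Client

Call a table *balanced* if $p$ is uniform, each client is uniform on $r$ classes, and every pair of classes is held by the same total weight of clients. The one-class partition of [2] is balanced with $r=1$.

**Proposition 3.5.** *Suppose $p$ is uniform and each client has at most $r\le C/2$ classes. Put*
$$\Lambda_r=\min\Big\{1+\frac\tau r,\ \ \frac1\beta+\frac{\tau R}s\Big\}.$$
*Then $\Lambda\ge\Lambda_r/32$. If the table is balanced, a plan with all $\gamma_k=1$ has cost at most $2\Lambda_r$.*

With one class per client and plentiful shared data, the price is of order $\min\{\tau,1/\beta\}$. It stays bounded in $\tau$ for every fixed $\beta>0$. Meanwhile the EMD of the mixed data is $2(1-1/C)(1-\beta)$. The price thus becomes large only when EMD is very close to its maximum, which agrees qualitatively with the threshold seen in [2].

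A finite shared set behaves differently. For a balanced table, $\varepsilon=0$, fixed $\beta>0$ and large $\tau$, the worst-case loss is
$$\tilde\Theta\Big(\frac{LB^2}{rR+s}\Big).$$
FedAvg without sharing already achieves order $LB^2/(rR)$, and learning from $G$ alone achieves order $LB^2/s$ [13]. In the worst case, combining them gains at most a constant factor over the better of the two.

#### 3.2.2 Price vs. Rounds

Let $\Lambda_0$ be the price of the same table without sharing. It does not depend on $R$.

**Proposition 3.6.** *For every label table and every $\beta$,*
$$\frac{\Lambda_0}{3+4s/(\pi_{\min}R)}\le\Lambda\le\Lambda_0 .$$

With equal client weights, the worst-case advantage of sharing is therefore at most a constant factor after $Ks$ rounds.

Before that point, some tables do gain from combining private and shared data. Suppose $K=C$ equally weighted clients each lack one different class and are uniform on the others. The trace bound (7) in the Appendix gives $\Lambda_0\ge\tau/(C-1)^2$. Taking $h_k(i)=1$ on the missing class and $g_k(i)=1$ on the others gives $\Lambda\le1/\beta+2\tau R/(sC^2)$ for $R\ge C$. This can be far below both $\Lambda_0$ and $\tau R/s$.

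## 4 Proposed Solution

### 4.1 Motivation

A classification loss is nearly flat on an example that has been fitted with a large margin, so that example no longer restrains the clients. A penalty on the *change* in its logits keeps its curvature however well the example is fitted. Such a penalty also needs no label.

The method below is FedProx [14] in a data-dependent metric. The idea is close to function-space regularization [15] and statistical preconditioning [10]. Our contribution here is its separation from labeled sharing.

### 4.2 Anchoring Strategy

Assume $J_z$ depends only on the input and has operator norm at most one, as in softmax regression with $\|x\|\le1$. Fix a finite $s$ and $\delta\in(0,1)$, and put
$$\kappa=\max_{k,i}P_k(i),\qquad\lambda=\frac{16\log(d/\delta)}s .$$
In round $n$, client $k$ returns the minimizer of
$$F_k(w)+\frac{\kappa L}s\sum_{z\in G}\|J_z(w-w_{n-1})\|^2+\frac{\kappa L\lambda}2\|w-w_{n-1}\|^2,$$
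and the server averages as before. The clients keep no state between rounds.

**Proposition 4.1.** *With probability at least $1-\delta$, simultaneously for all $R$ and all $w^*$,*
$$F(\bar w)\le2F(w^*)+\frac{\kappa L}R\Big(2D_G^2+\frac{16\log(d/\delta)}s\|w_0-w^*\|^2\Big),$$
*where $D_G^2=\frac1s\sum_{z\in G}\|J_z(w_0-w^*)\|^2$.*

The factor in front of $F(w^*)$ stays at two for all $R$. The squared distance in weight space is divided by the product $sR$. The remaining term $D_G^2$ measures how far the logits have to move. On the problem of Proposition 2.1, anchoring reaches error $\tilde O(1/R+1/s)$, while labeled sharing has error at least $49\%$.

**Remark 4.2.** For the squared loss $\frac12\|J_zw-\text{target}\|^2$, labeled sharing has the same lasting effect. FedAvg as defined in Section 2.1 then has price at most $4\kappa/\beta+2\kappa\lambda\tau$ for every $R$. Appendix A.6 gives the precise bound. An analysis restricted to least squares would therefore miss the wearing out of shared data.

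## 5 Conclusion

The convex program (1) determines the worst-case trade-off between loss and shared data for FedAvg on linear problems, up to a squared logarithm. Sharing can remove the dependence of the price on local training time, but the gain is limited by the number of shared examples per round. Anchoring predictions on the shared inputs avoids that limit.

The characterization concerns time-averaged models, exact local gradients and full participation, and its constants are not optimized. Whether feature-learning networks obey the same law remains open.

## References

[1] H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] Y. Zhao, M. Li, L. Lai, N. Suda, D. Civin, V. Chandra. Federated learning with non-IID data. arXiv:1806.00582, 2018.

[3] B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. NeurIPS, 2020.

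[4] M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.

[5] K. K. Patel *et al.* The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. COLT, 2024.

[6] K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

[7] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

[8] M. Wang. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.

[9] A. Nair M, J. Harshan, A. Datta. Fast convergence through distributed augmentation for class-imbalanced federated learning. arXiv:2610.05279, 2026.

[10] H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.

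[11] Y. Jin, I. Karmarkar, A. Sidford, J. Wang. Reusing samples in variance reduction. arXiv:2509.02526, 2025.

[12] A. Rényi. On measures of dependence. Acta Math. Acad. Sci. Hungar. 10, 1959.

[13] N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.

[14] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, V. Smith. Federated optimization in heterogeneous networks. MLSys, 2020.

[15] A. Benjamin, D. Rolnick, K. Kording. Measuring and regularizing networks in function space. ICLR, 2019.

[16] J. Langford, J. Shawe-Taylor. PAC-Bayes & margins. NeurIPS, 2002.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

## A Appendix

### A.1 A comparison lemma

Let $\Phi$ be convex and $L$-smooth, and let $w^+=w-\eta\nabla\Phi(w)$ with $\eta\le1/L$. The standard analysis of gradient descent gives, for every $\omega$,
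$$\Phi(w^+)\le\Phi(w),\qquad\|w^+-\omega\|^2\le\|w-\omega\|^2+2\eta\big(\Phi(\omega)-\Phi(w^+)\big).\tag{2}$$
We apply it with a separate comparison point for each client.

**Lemma A.1.** *Let $\omega_1,\dots,\omega_K$ be any points, possibly depending on $G$, and let $\bar\omega=\mathbb E_k\omega_k$. Put*
$$V=\mathbb E_k\|\omega_k-\bar\omega\|^2+2\eta T\,\mathbb E_k\Phi_k(\omega_k),\qquad U=\|w_0-\bar\omega\|^2+RV .$$
*Then*
$$\mathbb E_k\Phi_k(\bar w_k)\le\frac U{2\eta TR},\qquad\mathbb E_k\|(\bar w_k-\bar w)-(\omega_k-\bar\omega)\|^2\le\frac UR,\qquad\|\bar w-\bar\omega\|^2\le U .$$

*Proof.* Summing (2) over one round gives
$$\|w_{k,n}-\omega_k\|^2+2\eta T\Phi_k(w_{k,n})\le\|w_{n-1}-\omega_k\|^2+2\eta T\Phi_k(\omega_k).$$
Average over $k$ and split each mean square into a squared mean and a variance:
$$\|w_n-\bar\omega\|^2+\mathbb E_k\|(w_{k,n}-w_n)-(\omega_k-\bar\omega)\|^2+2\eta T\,\mathbb E_k\Phi_k(w_{k,n})\le\|w_{n-1}-\bar\omega\|^2+V .$$
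All terms are nonnegative. Telescope over $n$ and apply Jensen's inequality to the time averages. ∎

### A.2 Proof of Proposition 2.1

Put $A=1+\log(2T)$, $\gamma=1/(4A\sqrt{R+s})$ and $N=\lceil100/\gamma^2\rceil$. An example of class $y\in\{\pm1\}$ is
$$x=(y\gamma,\ 1,\ e_{y,j})\in\mathbb R\times\mathbb R\times\mathbb R^{2N},$$
where $j$ is uniform in $[N]$ and the $e_{y,j}$ are the standard basis vectors. The loss $\log(1+e^{-y\langle x,w\rangle})$ is $1$-smooth. Start at $w_0=(-1/\gamma,0,0)$.

Let $\zeta_{y,j}=2Ay$ if $(y,j)$ occurs in $G$, and let $\zeta_{y,j}=0$ otherwise. Set
$$\omega_y=(-1/\gamma,\ Ay,\ \zeta),\qquad\bar\omega=(-1/\gamma,\ 0,\ \zeta).$$
At $\omega_y$, every example of class $y$ and every example in $G$ has margin at least $A-1$, and hence loss at most $1/(2T)$. The same holds at $\bar\omega$ for the examples in $G$.

By (2), a client phase increases the squared distance to $\omega_y$ by at most one. The same is true of a server phase and $\bar\omega$. Averaging as in Lemma A.1, a whole round increases $\|w-\bar\omega\|^2$ by at most $A^2+2$. Thus
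$$\|w_R-\bar\omega\|^2\le4A^2s+1+R(A^2+2)\le4A^2(R+s)=\frac1{4\gamma^2}.$$

The first coordinate of $w_R$ therefore contributes at most $-1/2$ to every margin. For one of the two classes, the second coordinate contributes at most zero. An example of that class is misclassified unless its own coordinate has magnitude at least $1/2$. At most $\gamma^{-2}$ examples outside $G$ have this property, and $s\le\gamma^{-2}$. So at least $98\%$ of that class is misclassified, which proves the first claim.

For the second claim, $w^*=(a/\gamma,0,0)$ has loss at most $e^{-a}$ and lies at distance $(a+1)/\gamma$ from $w_0$. Take $a=\log(2T)$ and $\eta=1$ in $\mathcal C$. The classification error is at most the loss divided by $\log2$. ∎

### A.3 Proof of Theorem 3.1(a)

We need a variant of the optimistic generalization bound of [13]. We prove it by Gaussian perturbation, as in PAC-Bayes margin bounds [16].

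**Lemma A.2.** *Let $\chi(\xi,z)=\varphi_z(A_z\xi)$, where $A_z$ has $m$ rows of norm at most one, and $\varphi_z\ge0$ is $1$-Lipschitz for $\|\cdot\|_\infty$ with $\varphi_z(0)=0$. Let $\xi$ be a function of $G$ with $\|\xi\|\le D$. Let $z$ be a fresh example and $z'$ a uniformly chosen member of $G$. Then*
$$\mathbb E\chi(\xi,z)^2\le18\,\mathbb E\chi(\xi,z')^2+\big(36+18\log^2(2ms)\big)D^2/s .$$

*Proof.* Fix $t>0$. For a fixed vector $\xi'$, let $\mu(\xi')$ and $\hat\mu(\xi')$ be the population and empirical probabilities that $\chi(\xi',\cdot)>2t$. Then
$$\mathbb E_Ge^{s(\mu/2-\hat\mu)}=e^{s\mu/2}\big(1-(1-e^{-1})\mu\big)^s\le1 .$$

Let $\tilde\xi=\xi+\mathcal N(0,\sigma^2I)$ with $\sigma^2=t^2/(2\log(2ms))$. The law of $(G,\tilde\xi)$ has relative entropy at most $D^2/(2\sigma^2)$ with respect to the product of the law of $G$ and $\mathcal N(0,\sigma^2I)$. The Donsker–Varadhan inequality gives
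$$\mathbb E\mu(\tilde\xi)\le2\,\mathbb E\hat\mu(\tilde\xi)+\frac{2D^2\log(2ms)}{st^2}.$$

For any example, a union bound over the $m$ rows shows that the perturbation changes $\chi$ by more than $t$ with probability at most $1/s$. Hence
$$\Pr[\chi(\xi,z)>3t]\le2\Pr[\chi(\xi,z')>t]+\frac3s+\frac{2D^2\log(2ms)}{st^2}.$$
Since $\chi\le D$, we have $\mathbb E\chi(\xi,z)^2=9\int_0^D2t\Pr[\chi(\xi,z)>3t]\,dt$. Bound the probability by one for $t\le D/\sqrt s$, and by the last display for larger $t$. ∎

We now prove (a) for an arbitrary plan of finite cost, with its cost in place of $\Lambda$. Rescale so that $L=1$ and $\eta T=\tau$. Write $M$ for the load, $q=g+h$, $\rho=\rho(q)$ and $\theta_k=\bar w_k-\bar w$. Put
$$\mathcal C_G=(1-\beta)F(w^*)+\beta F_G(w^*)+\frac{B^2}{2\tau R},$$
so that $\mathbb E\mathcal C_G\le\mathcal C$. Lemma A.1 with all $\omega_k=w^*$ gives
$$\mathbb E_k\Phi_k(\bar w_k)\le\mathcal C_G,\qquad\mathbb E_k\|\theta_k\|^2\le2\tau\mathcal C_G,\qquad\|\bar w-w^*\|^2\le2\tau R\,\mathcal C_G.\tag{3}$$

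**Step 1: dividing the loss according to the plan.** Define the tangent
$$l_z(w)=\ell(\hat w,z)+\langle\nabla\ell(\hat w,z),w-\hat w\rangle\le\ell(w,z).$$
Since $\mathbb E_kq_k(i)=1$,
$$F(\hat w)=\mathbb E_z\mathbb E_k[q_k(y)\,l_z(\bar w_k)]-\mathbb E_k\Big\langle\sum_ip(i)q_k(i)\nabla f_i(\hat w),\ \bar w_k-\hat w\Big\rangle .$$

In the last term we may replace $\nabla f_i(\hat w)$ by $u_i=\nabla f_i(\hat w)-\nabla F(\hat w)$, because $\mathbb E_k\gamma_k(\bar w_k-\hat w)=0$. We may then replace $\bar w_k-\hat w$ by $\theta_k$, because $\mathbb E_k\sum_ip(i)q_k(i)u_i=0$.

Now $\sum_ip(i)\|u_i\|^2\le2F(\hat w)$. Apply the definition of $\rho$ to each coordinate, followed by Cauchy–Schwarz and (3). The absolute value of the last term is at most
$$\rho\sqrt{2F(\hat w)}\sqrt{2\tau\mathcal C_G}\le\tfrac14F(\hat w)+4\tau\rho^2\mathcal C_G .$$

The contribution of $g$ to the first term is at most $M\,\mathbb E_kF_k(\bar w_k)\le2M\mathcal C_G$. With $H(z)=\mathbb E_k[h_k(y)\,l_z(\bar w_k)]$, we obtain
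$$\tfrac34F(\hat w)\le(2M+4\tau\rho^2)\,\mathcal C_G+\mathbb E_zH(z).\tag{4}$$

If $\beta=0$, then $H=0$. If $s=\infty$, then $\mathbb E_zH\le M\beta\,\mathbb E_kF(\bar w_k)\le M\mathcal C_G$. In both cases $\mathcal C_G\le\mathcal C$, and (4) gives $F(\hat w)\le6(M+\tau\rho^2)\mathcal C$. Linearity has not been used so far.

**Step 2: smoothing the shared part.** Let $s$ be finite. Put $a_i=\mathbb E_kh_k(i)\le1$ and
$$t_z=J_z\,\mathbb E_k[h_k(y)(\bar w_k-w^*)],$$
$$\Psi_z(t)=\inf_{t'}\big\{a_y\psi_z(J_zw^*+t'/a_y)+2\|t-t'\|_\infty^2\big\}.$$
If $a_y=0$, set $\Psi_z=0$; then $H(z)=0$ as well.

Otherwise let $\nabla_z=\nabla\psi_z(J_z\hat w)$. Convexity gives, for every $t'$,
$$H(z)\le a_y\psi_z(J_zw^*+t'/a_y)+\langle\nabla_z,t_z-t'\rangle .$$
The inner product is at most $\|\nabla_z\|_1^2/8+2\|t_z-t'\|_\infty^2$, and $\|\nabla_z\|_1^2\le2\ell(\hat w,z)$. This proves the first inequality below. The other two follow by taking $t'=t$, using Jensen's inequality and $h_k(y)\le M\beta$ for the second:
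$$H(z)\le\Psi_z(t_z)+\tfrac14\ell(\hat w,z),\qquad\Psi_z(t_z)\le M\beta\,\mathbb E_k\ell(\bar w_k,z),\qquad\Psi_z(0)\le\ell(w^*,z).\tag{5}$$

The function $\sqrt{\Psi_z}$ is $\sqrt2$-Lipschitz for $\|\cdot\|_\infty$, being an infimum of such functions. Define $\chi_z=\big(\sqrt{\Psi_z(t_z)}-\sqrt{\Psi_z(0)}\big)_+$. Then
$$\chi_z^2\le\Psi_z(t_z)\le2\chi_z^2+2\ell(w^*,z).$$

**Step 3: treating all local models as one linear predictor.** We have
$$t_z=J_z\big(a_y(\bar w-w^*)+\mathbb E_k[h_k(y)\theta_k]\big).$$
This is a linear function of
$$\xi=\big((\bar w-w^*)/\sqrt R,\ \sqrt{\pi_1}\theta_1,\dots,\sqrt{\pi_K}\theta_K\big).$$
Its matrix does not depend on $G$. Each row has squared norm at most $Ra_y^2+\mathbb E_kh_k(y)^2\le Ms/\tau$. By (3), $\|\xi\|^2\le4\tau\mathcal C_G$.

The event $\Omega=\{\mathcal C_G\le8\mathcal C\}$ has probability at least $7/8$. Replace $\xi$ by zero outside $\Omega$. After rescaling the rows and the Lipschitz constant to one, Lemma A.2 applies with
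$$D^2=2\cdot\frac{Ms}\tau\cdot32\tau\mathcal C=64Ms\,\mathcal C .$$
By (5) and (3), the empirical term satisfies
$$\mathbb E\chi_{z'}^2\le\mathbb E\big[M\beta\,\mathbb E_kF_G(\bar w_k)\big]\le M\mathcal C .$$
Therefore $\mathbb E[1_\Omega\chi_z^2]=O(\log^2(2ms))\,M\mathcal C$.

Substituting into (4) and (5), and using $M\ge2/3$ and $F(w^*)\le\mathcal C$, gives
$$\mathbb E[1_\Omega F(\hat w)]=O(\log^2(2ms))\,(M+\tau\rho^2)\,\mathcal C .$$
Markov's inequality with failure probability $1/8$ completes the proof. ∎

### A.4 Proof of Theorem 3.1(b)

For the pairing $\mathbb E_k[h_kn_k]$ on $\mathbb R^K$, the norm $(\mathbb E_kh_k^2+R(\mathbb E_kh_k)^2)^{1/2}$ has dual norm given by
$$\|n\|_*^2=\frac{(\mathbb E_kn_k)^2}{R+1}+\operatorname{Var}_k(n_k)=\min_a\Big\{\frac{a^2}R+\mathbb E_k(n_k-a)^2\Big\}.$$
The last expression shows that taking positive parts does not increase this norm.

**Lemma A.3.** *There are $M\ge\Lambda/16$, numbers $o_i$, vectors $v_i,\theta_k\in\mathbb R^C$ and numbers $n_k(i)\ge0$ with the following properties. Writing $\nu=\tau/M$ and $\Delta_k(i)=o_i-\langle v_i,\theta_k\rangle$:*

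1. $\sum_ip(i)o_i=1$ *and* $\sum_ip(i)o_i^2\le9\nu/\pi_{\min}$.
2. $\sum_ip(i)v_i=0$ *and* $\sum_ip(i)\|v_i\|^2\le1$.
3. $\mathbb E_k\theta_k=0$ *and* $\mathbb E_k\|\theta_k\|^2\le\nu$.
4. $\mathbb E_k\sum_i\big[p^{(k)}(i)\,\Delta_k(i)_++\beta p(i)\,(\Delta_k(i)-n_k(i))_+\big]\le1/M$.
5. $\sum_ip(i)\|n(i)\|_*\le\sqrt{\nu/s}$.

*Proof.* If $\Lambda<8$, take $M=1/2$, $o_i=1$ and $v=\theta=n=0$.

Otherwise take $M=\Lambda/2\ge4$. Let $\mathcal Q_i\subset\mathbb R^K$ be the compact convex set of sums $g+h$ with
$$0\le g_k\le MP_k(i),\qquad0\le h_k\le M\beta,\qquad\mathbb E_kh_k^2+R(\mathbb E_kh_k)^2\le s/\nu .$$
Call an array $q$ feasible if each column $q(i)$ lies in $\mathcal Q_i$ and has mean one. Such an array comes from a plan of load at most $M$. By (1), it has $\rho(q)^2\ge(\Lambda-M)/\tau=1/\nu$.

*Choice of $v$.* The number $\rho(q)^2$ is the maximum of $\mathbb E_k\|\sum_ip(i)q_k(i)v_i\|^2$ over families $v$ satisfying property 2. This expression is convex in $q$ and linear in the Gram matrix of $v$, which ranges over a compact convex set. By the minimax theorem, one family $v$ makes it at least $1/\nu$ for all feasible $q$.

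*Choice of $\theta$.* As $q$ ranges over feasible arrays, the tuples $(\sum_ip(i)q_k(i)v_i)_k$ form a compact convex subset of $L^2(\pi;\mathbb R^C)$, and each has mean zero. Let $Z$ be the element of least norm, and put $\theta=Z/\mathbb E_k\|Z_k\|^2$. Then property 3 holds, and the optimality of $Z$ gives
$$\sum_ip(i)\,\mathbb E_k[q_k(i)\langle v_i,\theta_k\rangle]\ge1\quad\text{for all feasible }q.\tag{6}$$

*Choice of $o$.* Define
$$\phi_i(t)=\min\{\mathbb E_k[q_k\langle v_i,\theta_k\rangle]:\ q\in\mathcal Q_i,\ \mathbb E_kq_k=t\}.$$
This function is convex on an interval containing $[0,2]$. It satisfies $|\phi_i(t)|\le t\|v_i\|\sqrt{\nu/\pi_{\min}}$. Let $o_i$ be a subgradient at $t=1$. Comparing with $t=0$ and $t=2$ gives $|o_i|\le3\|v_i\|\sqrt{\nu/\pi_{\min}}$.

The subgradient inequality gives $\mathbb E_k[q_k\Delta_k(i)]\le o_i-\phi_i(1)$ for every $q\in\mathcal Q_i$. By (6), $\sum_ip(i)\phi_i(1)\ge1$. With $O=\sum_ip(i)o_i$, it follows that
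$$0\le\sum_ip(i)\max_{q\in\mathcal Q_i}\mathbb E_k[q_k\Delta_k(i)]\le O-1 .$$
Divide $o$ and $\theta$ by $O\ge1$. Properties 1–3 now hold, and the sum in the last display is at most one.

*Choice of $n$.* The maximum over $\mathcal Q_i$ splits into a maximum over $g$ and a maximum over $h$. The first equals $M\,\mathbb E_k[P_k(i)\Delta_k(i)_+]$.

The second is the support function of the intersection of a box and an ellipsoid. The origin lies in the box and in the interior of the ellipsoid. This support function is therefore the infimal convolution of the two support functions, and the infimum is attained. So for some $n(i)\in\mathbb R^K$ the second maximum equals
$$M\beta\,\mathbb E_k(\Delta_k(i)-n_k(i))_++\sqrt{s/\nu}\,\|n(i)\|_* .$$
If $s=\infty$, take $n=0$ and omit the last term. Replacing $n$ by its positive part increases neither term. Summing over $i$ with weights $p(i)$ gives properties 4 and 5. ∎

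**The two problems.** We work with $L=16$, so $\eta T=\tau/16$. Put
$$b=16\sqrt{\nu R},\qquad N=\lceil1024b^2\rceil,\qquad\sigma_i^2=\|n(i)\|_*\sqrt{s/\nu},$$
with $\sigma_i=0$ if $s=\infty$. By property 5, $\sum_ip(i)\sigma_i^2\le1$.

Weights have three blocks, $w=(w^{[1]},w^{[2]},w^{[3]})\in\mathbb R\times\mathbb R^C\times\mathbb R^{CN}$. An example of class $i$ is a pair $z=(i,j)$ with $j$ uniform in $[N]$. Its feature vector is
$$x_z=(o_i/b,\ -v_i,\ -\sigma_ie_{i,j}).$$
Properties 1 and 2 give $\mathbb E\|x_z\|^2\le3$. Define the smoothed hinge loss
$$\ell_0(w,z)=\min_{w'}\{\langle x_z,w'\rangle_++4\|w-w'\|^2\}.$$
It is convex, nonnegative and $8$-smooth, and it depends on $w$ only through the component along $x_z$. It satisfies
$$\langle x_z,w\rangle-\|x_z\|^2/16\le\ell_0(w,z)\le\langle x_z,w\rangle_+ .$$

We consider two problems, both with $w^*=0$.

- *Problem I* has $\ell=\ell_0$ and $w_0=(b,0,0)$. Here $F(w^*)=0$ and $\mathcal C=2048/M$.
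- *Problem II* has $\ell=\ell_0+\frac\mu2(w^{[1]}-b)^2$ with $\mu=272/(\tau R)$, and $w_0=0$. Here $B=0$ and $\mathcal C=\mu b^2/2=34816/M$.

Since $K\ge2$, we have $R\ge34$ and hence $\mu\le8$. Both are therefore linear problems with $m=2$ and $L=16$. In both, properties 1 and 2 and Cauchy–Schwarz give
$$F(w)\ge\frac{w^{[1]}}b-\frac{\|w^{[3]}\|}{\sqrt N}-\frac3{16}.$$

**Comparison points.** Let $\omega_k=(b,\theta_k,\zeta_k)$. Here $\zeta_k(i,j)=n_k(i)/\sigma_i$ if $(i,j)$ occurs in $G$ and $\sigma_i>0$, and $\zeta_k(i,j)=0$ otherwise. Write $\bar\zeta=\mathbb E_k\zeta_k$. For $z=(i,j)$,
$$\langle x_z,\omega_k\rangle=\Delta_k(i)-n_k(i)\,1[z\in G].$$
The extra term of Problem II vanishes at $\omega_k$. Since $n\ge0$, property 4 gives $\mathbb E_G\mathbb E_k\Phi_k(\omega_k)\le1/M$. For finite $s$, property 5 gives
$$\mathbb E_G\Big[\frac{\|\bar\zeta\|^2}{R+1}+\mathbb E_k\|\zeta_k-\bar\zeta\|^2\Big]\le s\sum_{i:\sigma_i>0}p(i)\frac{\|n(i)\|_*^2}{\sigma_i^2}\le\nu .$$
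For $s=\infty$ the left side is zero.

Let $V$ be as in Lemma A.1, and put $W=\|\bar\zeta\|^2+RV$. These bounds and property 3 give
$$\mathbb EW\le R\nu+(R+1)\nu+R\nu/8\le4\nu R .$$
With probability at least $3/4$, then, $W\le16\nu R=b^2/16$. We work on this event. In Problem I, $U=W\le b^2/16$. In Problem II, $U=W+b^2\le17b^2/16$.

**The averaged models stay near the comparison points.** In Problem I, the third bound of Lemma A.1 gives $|\bar w^{[1]}-b|\le b/4$. In Problem II, the first bound and Jensen's inequality give
$$\frac\mu2(\bar w^{[1]}-b)^2\le\frac{8U}{\tau R},$$
so again $|\bar w^{[1]}-b|\le b/4$.

In both problems, the second bound and $R\pi_{\min}\ge17$ give, for every $k$,
$$\|(\bar w_k-\bar w)-(\omega_k-\bar\omega)\|\le\sqrt{U/17}\le b/4 .$$
The first block of $\omega_k-\bar\omega$ is zero, so $\bar w_k^{[1]}\ge b/2$. Also $\|\omega_k-\bar\omega\|^2\le V/\pi_{\min}\le W/17$, so
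$$\|\bar w_k^{[3]}\|\le\frac b4+\|\omega_k-\bar\omega\|+\|\bar w-\bar\omega\|+\|\bar\zeta\|\le2b .$$
Both bounds pass to convex combinations. Every such combination therefore has
$$F(w)\ge\frac12-\frac1{16}-\frac3{16}=\frac14=\Omega(M\mathcal C)=\Omega(\Lambda\mathcal C).$$

Finally, rescaling the weights and the loss with $\tau$ fixed preserves the run and the ratio $F/\mathcal C$. Problem I can be scaled to any $(L,B)$ with $B>0$, and Problem II to any $(L,\varepsilon)$ with $\varepsilon>0$. Choose the problem corresponding to the larger term of $\mathcal C$. The case $\mathcal C=0$ is trivial. ∎

### A.5 Proofs of Propositions 3.5 and 3.6

*Proof of Proposition 3.5.* Summing over an orthonormal basis of the mean-zero functions in $L^2(p)$ gives the trace bound
$$\rho(q)^2\ge\frac1{C-1}\,\mathbb E_k\operatorname{Var}_{i\sim p}(q_k(i)).\tag{7}$$

Consider a plan with finite load $M$. If $M>\frac1{16}\max\{1/\beta,\tau R/s\}$, its cost is at least $\Lambda_r/32$.

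Otherwise every $a_i=\mathbb E_kh_k(i)$ is at most $1/4$, because $a_i\le M\beta$ and $a_i^2\le Ms/(\tau R)$. Let $S_k$ be a set of exactly $r$ classes containing those of client $k$. Since $g_k$ vanishes outside $S_k$, the array $q=g+h$ satisfies
$$\mathbb E_k\operatorname{Cov}_p(q_k,1_{S_k})\ge\frac34-\frac rC\ge\frac14 .$$
As $\operatorname{Var}_p(1_{S_k})\le r/C$, Cauchy–Schwarz gives $\mathbb E_k\operatorname{Var}_p(q_k)\ge C/(16r)$. By (7), the cost is at least $\frac23+\frac\tau{16r}\ge\Lambda_r/32$.

For the upper bound, the plan $g=0$, $h=1$ costs $\max\{1/\beta,\tau(R+1)/s\}$. The plan $g=P$, $h=0$ costs $1+\tau\rho(P)^2$. Both have $\gamma_k=1$.

In a balanced table, each class is held by client weight $r/C$ and each pair by weight $r(r-1)/(C(C-1))$. Expanding the square in the definition of $\rho$ gives
$$\rho(P)^2=\frac{C-r}{r(C-1)}\le\frac1r .$$
The cheaper of the two plans thus costs at most $2\Lambda_r$. ∎

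*Proof of Proposition 3.6.* Plans with $h=0$ are always allowed, so $\Lambda\le\Lambda_0$.

Let $(g,h)$ be optimal with load $M$. Put $a_i=\mathbb E_kh_k(i)$ and $g'_k(i)=g_k(i)+a_iP_k(i)$. Then $(g',0)$ is a plan of load at most $M+1\le3M$.

A nonnegative vector with $\pi$-mean $a$ has mean square at most $a^2/\pi_{\min}$. Both $h(i)$ and $a_iP(i)$ are nonnegative with mean $a_i$, so Cauchy–Schwarz gives
$$\rho(g'-g-h)^2\le\sum_ip(i)\,\mathbb E_k\big(a_iP_k(i)-h_k(i)\big)^2\le\frac{2\max_ia_i^2}{\pi_{\min}}\le\frac{2Ms}{\tau R\pi_{\min}}.$$
Since $\rho$ is a seminorm,
$$\Lambda_0\le3M+2\tau\rho(g+h)^2+\frac{4Ms}{R\pi_{\min}}\le\Big(3+\frac{4s}{\pi_{\min}R}\Big)\Lambda .\qquad∎$$

### A.6 Proofs for Section 4

Let $\Sigma$, $\Sigma_k$ and $\Sigma_G$ be the averages of $J_z^\top J_z$ over the population, client $k$ and $G$. Then $\Sigma_k\preceq\kappa\Sigma$. Write $\|v\|_Q^2=v^\top Qv$.

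We use the matrix Chernoff bound [17] in the following form. If $X_1,\dots,X_s$ are independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $b$, then their average is at least $I/2$, except with probability at most $d\,e^{-s/(8b)}$.

If $\lambda\le1$, apply this with $b=2/\lambda$ to
$$(\Sigma+\lambda I)^{-1/2}(J_z^\top J_z+\lambda I)(\Sigma+\lambda I)^{-1/2},\qquad z\in G.$$
With probability at least $1-\delta$, we obtain $\Sigma\preceq2\Sigma_G+\lambda I$. If $\lambda>1$, this inequality always holds. On this event, $L\Sigma_k\preceq Q:=\kappa L(2\Sigma_G+\lambda I)$.

Smoothness and nonnegativity give $\psi_z(t')\le2\psi_z(t)+L\|t-t'\|^2$. Therefore any points $x_k$ with mean $\bar x$ satisfy
$$F(\bar x)\le2\,\mathbb E_kF_k(x_k)+\mathbb E_k\|x_k-\bar x\|_Q^2.\tag{8}$$

*Proof of Proposition 4.1.* The local objective is $F_k(w)+\frac12\|w-w_{n-1}\|_Q^2$. Its minimizer satisfies
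$$2F_k(w_{k,n})+\|w_{k,n}-w^*\|_Q^2\le2F_k(w^*)+\|w_{n-1}-w^*\|_Q^2 .$$
Average over $k$, split the mean square and apply (8):
$$F(w_n)\le2F(w^*)+\|w_{n-1}-w^*\|_Q^2-\|w_n-w^*\|_Q^2 .$$
Telescoping and Jensen's inequality give the claim. ∎

On the problem of Appendix A.2, take $J_z=x^\top/\sqrt3$ and $w^*=(a/\gamma,0,0)$ with $a=\log(R+s)$. Then $\kappa=2$, $L\le1$ and $F(w^*)\le1/(R+s)$. Moreover,
$$D_G^2\le(a+1)^2,\qquad\|w_0-w^*\|^2=16A^2(a+1)^2(R+s),\qquad d=O(A^2(R+s)).$$
Proposition 4.1 therefore gives loss, and hence classification error, $\tilde O(1/R+1/s)$. The hidden factors are logarithmic in $R$, $s$, $T$ and $1/\delta$.

*Proof of Remark 4.2.* The squared loss is $1$-smooth in the Euclidean norm, which is all that (3) and (8) require. For this loss, $\mathbb E_k\|\bar w_k-\bar w\|_{\Sigma_G}^2\le2\,\mathbb E_kF_G(\bar w_k)$. Apply (8) with $x_k=\bar w_k$ and then (3). With probability at least $1-\delta$, for every $R$,
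$$F(\bar w)\le\Big(\frac{4\kappa}\beta+2\kappa\lambda\tau\Big)\mathcal C_G,$$
where $\mathcal C_G$ is defined in Appendix A.3 and has expectation at most $\mathcal C$. ∎
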